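# The optimal order of second-order methods for bilevel optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss-Newton-type methods for bilevel programs evaluate the data and their first two derivatives at one point per iteration. They converge quadratically to regular zeros of an overdetermined optimality system. We ask how fast any method can converge with the same information at a solution where this system has no zero. For nondegenerate problems with $C^4$ data and at least eight upper-level degrees of freedom, we prove that the optimal order per evaluation is exactly $3^{1/3}\approx1.442$. The bound covers all deterministic methods, with arbitrary memory and arbitrary evaluation points. It is attained by a Newton-type method that becomes quadratically convergent whenever the overdetermined system is solvable. One degree of freedom already excludes quadratic convergence, and the gain from analytic data vanishes as the dimension grows.

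## 1. Introduction

We consider the bilevel program

$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in S(x):=\arg\min_y\{f(x,y):\ g(x,y)\le0\},\tag{1.1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, the functions $G$ and $g$ are vector-valued, and all data are of class $C^4$.

One way to treat (1.1) is to replace the lower-level problem by its Karush-Kuhn-Tucker (KKT) conditions. Newton's method then needs third derivatives of $f$ and $g$; see [2, 6, 19]. The value function reformulation [18] avoids them. Starting from it, Fliege, Tin, and Zemkoho [8] derive a system $\Upsilon^\lambda=0$ with $m$ more equations than unknowns. Their Gauss-Newton method uses second derivatives at a single point per iteration and converges quadratically to zeros at which the Jacobian has full column rank. Levenberg-Marquardt variants are studied in [11, 14], and a square system with a second lower-level variable in [7].

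The system of [8] rests on partial calmness, which is a restrictive condition [9]. It can have no zero at a perfectly well-behaved solution. This suggests the following question.

*At such a solution, can another method converge quadratically with the information that the Gauss-Newton method uses? If not, what is the best possible order?*

Section 2 identifies a multiplier $\bar s$ that vanishes exactly when the overdetermined system is solvable. Section 3 gives one algorithm with order $2$ if $\bar s=0$ and order $3^{1/3}$ otherwise. Section 4 contains the main result: near **every** nondegenerate problem with $\bar s\neq0$ and at least eight degrees of freedom, the order $3^{1/3}$ cannot be improved. Consequently,

$$
3\log_3\log(1/\delta)+O(1)
$$

evaluations are necessary and sufficient for accuracy $\delta$. This is about $1.89$ times the number used by Newton's method with third derivatives.

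The constant has a simple explanation. One evaluation gives the gradient of the leader's reduced objective. Its Hessian needs a second evaluation, displaced in $y$. Such a pair, followed by $j-2$ further gradients, multiplies the number of correct digits by $j$, and $j^{1/j}$ is largest at $j=3$. The difficulty is to exclude every other strategy, including secant updates and displacements that serve both purposes at once.

The ingredients of the algorithm are known. Reusing a Jacobian goes back to Traub [15] and Shamanskii [13], and the efficiency of such schemes was studied by Brent [3]. The closest bilevel work is that of Yang, Liu, Chen, and Lui [17], who replace third derivatives by differences of Hessians, reuse the result, and prove global complexity bounds.

Our lower bound follows the resisting oracle principle [12], as do the classical results on maximal orders for equations [4, 16]. For single-level problems, a doubly logarithmic lower bound with an unspecified constant is proved in [1]. The bilevel lower bounds of [5, 10] concern the dependence on condition numbers and sublinear or linear rates. We know of no earlier result that separates the local order of bilevel optimization from that of single-level optimization.

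## 2. Optimality conditions and solvability of the overdetermined system

Write $\xi=(x,y)$. For $\lambda>0$, the equation $\Upsilon^\lambda(\xi,u,v,w)=0$ of [8] is the Fischer-Burmeister form of

$$
\begin{gathered}
\nabla F+\nabla g^\top(u-\lambda w)+\nabla G^\top v=0,\qquad \nabla_yf+\nabla_yg^\top w=0,\\
0\le u\perp-g\ge0,\qquad0\le v\perp-G\ge0,\qquad0\le w\perp-g\ge0.
\end{gathered}\tag{2.1}
$$

Let $\bar\xi$ satisfy $g\le0$ and $G\le0$, with active index sets $I$ and $J$, respectively. We omit the multipliers of inactive constraints and define

$$
\mathcal L:=f+w^\top g_I,\qquad h:=(g_I,\,G_J,\,\nabla_y\mathcal L),\qquad M:=F+\nu^\top g_I+v^\top G_J+s^\top\nabla_y\mathcal L .
$$

Thus $M$ is the Lagrangian for minimizing $F$ subject to $h(\xi,w)=0$. Put $\zeta:=(\xi,w,\nu,v,s)$ and $\Psi:=\nabla M$.

**Definition 2.1.** The point $\bar\xi$ is *nondegenerate* if it extends to a zero $\bar\zeta$ of $\Psi$ at which:

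1. $\bar w>0$ and $\bar v>0$;
2. $\nabla_yg_I$ has full row rank, and $\nabla^2_{yy}\mathcal L$ is positive definite on its kernel;
3. $\nabla h$ has full row rank, and the Hessian $H$ of $M$ in $(\xi,w)$ is positive definite on $T:=\ker\nabla h$.

These are strict complementarity, linear independence, and second-order sufficiency at both levels. If the lower-level problem is convex in $y$, they make $\bar\xi$ a strict local solution of (1.1).

The matrix $K:=\nabla\Psi(\bar\zeta)$ is nonsingular by condition 3. By condition 2, $T$ projects injectively onto a subspace $T_x\subseteq\mathbb R^n$. We call

$$
d:=\dim T_x=n-|J|
$$

the number of *degrees of freedom*. If the columns of $Z$ form a basis of $T$, the $(\xi,w)$-block of $K^{-1}$ is $Z(Z^\top HZ)^{-1}Z^\top$. Hence there is $\pi_0>0$ such that

$$
\hat b^\top K^{-1}\hat b\ge\pi_0\quad\text{for all unit vectors }b\in T_x,\qquad\hat b:=(b,0,\dots,0).\tag{2.2}
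$$

**Lemma 2.2.** *At a nondegenerate point $\bar\xi$, system (2.1) holds for some $\lambda>0$ and some multipliers if and only if $\bar s=0$.*

*Proof.* If (2.1) holds, then $w=\bar w$ by condition 2, and $(u-\lambda w,v,0)$ is a multiplier for $h=0$. This multiplier is unique by condition 3, so $\bar s=0$. Conversely, if $\bar s=0$, take $v=\bar v$, $w=\bar w$, and $u=\bar\nu+\lambda\bar w$, which is nonnegative for large $\lambda$. ∎

Since $\nabla_wM=\nabla_yg_I\,s$, we have $\bar s=0$ whenever $|I|=m$. Without constraints, $\bar s=-(\nabla^2_{yy}f)^{-1}\nabla_yF$, which vanishes only if $\nabla_yF(\bar\xi)=0$.

**Definition 2.3.** An *evaluation* at $\xi$ returns the values, gradients, and Hessians of $F,G,f,g$ at $\xi$. A *second-order method* is a deterministic rule that selects evaluation points $\xi^1,\xi^2,\dots$, each as an arbitrary function of the earlier answers. The starting point is part of the method. Relative to a solution $\xi^*$, its error and its *order* are

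$$
e_k:=\min_{i\le k}\|\xi^i-\xi^*\|,\qquad\liminf_{k\to\infty}\big(\max\{1,\log(1/e_k)\}\big)^{1/k}.
$$

This is the usual R-order, counted per evaluation. All algorithms of [8] are second-order methods.

If $d=0$, then $h=0$ is a square system and Newton's method applied to it has order at least $2$. The remaining question therefore concerns $d\ge1$.

## 3. A Newton-type method without third derivatives

One evaluation at $\xi$ determines $\Psi(\zeta)$. It also determines $\nabla\Psi(\zeta)$, except for the summand

$$
E(\zeta):=\nabla^2_{\xi\xi}\big(s^\top\nabla_y\mathcal L\big)
$$

in the $(\xi,\xi)$-block. Let $K_0(\zeta)$ be $\nabla\Psi(\zeta)$ with this summand removed.

We take $I$ and $J$ as given. Near the solution they are identified by the tests $w_i>-g_i$ and $v_j>-G_j$.

**Algorithm 3.1.**

- **Step 0:** Choose $\zeta=(x,y,w,\nu,v,s)$.
- **Step 1:** Evaluate at $(x,y)$ and set $t:=\|\Psi(\zeta)\|$. If $t=0$, keep this point forever.
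- **Step 2:** If $\|s\|^2\le t$, replace $\zeta$ by $\zeta-K_0(\zeta)^{-1}\Psi(\zeta)$ and go to Step 1.
- **Step 3:** Evaluate at $(x,y+ts)$. Form $\tilde K$ by adding
$$t^{-1}\big[\nabla^2_{\xi\xi}\mathcal L(x,y+ts,w)-\nabla^2_{\xi\xi}\mathcal L(x,y,w)\big]$$
to the $(\xi,\xi)$-block of $K_0(\zeta)$. Set $\zeta':=\zeta-\tilde K^{-1}\Psi(\zeta)$.
- **Step 4:** Evaluate at $\xi'$, replace $\zeta$ by $\zeta'-\tilde K^{-1}\Psi(\zeta')$, and go to Step 1.

**Theorem 3.2.** *Let $\bar\xi$ be nondegenerate, and start Algorithm 3.1 sufficiently close to $\bar\zeta$. If $\bar s=0$, each iteration uses one evaluation and convergence is Q-quadratic. If $\bar s\ne0$, each iteration uses three evaluations and convergence is Q-cubic, so the order is at least $3^{1/3}$.*

*Proof.* Let $e:=\|\zeta-\bar\zeta\|$ be small. Since $\Psi$ is $C^2$ and $K$ is nonsingular, $t$ and $e$ agree up to constant factors. For any matrix $A=K+O(e)$ and any $\tilde\zeta$ with $\|\tilde\zeta-\bar\zeta\|=O(e)$, Taylor's theorem gives

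$$
\|\tilde\zeta-A^{-1}\Psi(\tilde\zeta)-\bar\zeta\|=O\big(e\,\|\tilde\zeta-\bar\zeta\|\big).\tag{3.1}
$$

If $\bar s=0$, then $\|s\|^2\le e^2\le t$, so Step 2 applies. Moreover $E(\zeta)=O(e)$, and (3.1) with $A=K_0(\zeta)$ gives an error $O(e^2)$.

If $\bar s\ne0$, the test in Step 2 fails. The difference quotient equals $E(\zeta)+O(t)$, so $\tilde K=K+O(e)$. Applying (3.1) twice gives the errors $O(e^2)$ and $O(e^3)$. ∎

## 4. Lower bounds for second-order methods

Fix a nondegenerate point $\bar\xi$ with $\bar s\ne0$ and $d\ge1$. We perturb only the lower-level objective. A method may know the unperturbed problem and $\bar\zeta$ exactly.

**Theorem 4.1.** *Let $\varepsilon>0$, and consider one of the following cases:*

- **(a)** *$d\ge8$ and $\varrho=3^{1/3}$;*
- **(b)** *$d\ge1$ and $\varrho=10^{1/d}\,3^{1/3}$;*
- **(c)** *$d\ge1$ and $\varrho=(1+\sqrt5)/2$.*

*There is a constant $C$ with the following property. For every second-order method there is a function $\psi$, supported in the ball $B(\bar\xi,\varepsilon)$ and with $\|\psi\|_{C^4}\le\varepsilon$, such that the problem with $f+\psi$ in place of $f$ has a nondegenerate point $\xi^*\in B(\bar\xi,\varepsilon/4)$, and the errors relative to $\xi^*$ satisfy*

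$$
e_k\ge\exp(-C\varrho^k)\qquad\text{for all }k.
$$

*For any countable family of methods, one such $\psi$ makes the order of every member at most $\varrho$. In case (b), $\psi$ can be taken $C^\infty$ and real-analytic on a ball containing $\bar\xi$ and $\xi^*$.*

The statement on countable families applies, for instance, to one algorithm started from every rational point. Thus requiring a better starting point does not avoid the bound. In case (b), we have $\varrho<2$ for $d\ge8$ and $\varrho\to3^{1/3}$ as $d\to\infty$.

We may assume $\varepsilon\le1/2$. Below, $c$ and $C$ are positive constants that depend only on the unperturbed problem and $\varepsilon$, and may change from line to line. Fix a smooth function $\chi$ that equals $1$ on $B(0,1/2)$ and vanishes outside the open unit ball. Put $\chi_{p,r}(\xi):=\chi((\xi-p)/r)$.

### 4.1. Sensitivity of the solution

Call $\psi$ *admissible* if it is supported in $B(\bar\xi,\varepsilon)$ and $\|\psi\|_{C^4}\le\varepsilon_0$, where $\varepsilon_0\le\varepsilon$ is chosen in the next lemma. Let $\Psi_\psi$ be the map $\Psi$ for the objective $f+\psi$.

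**Lemma 4.2.** *There are $\varepsilon_0,c_0,c_1>0$ with the following properties. For admissible $\psi$, the map $\Psi_\psi$ has a zero $\zeta^*=\zeta(\psi)$ that depends continuously on $\psi$. The point $\xi^*$ is nondegenerate, $\|\xi^*-\bar\xi\|<\varepsilon/4$, and $\|s^*-\bar s\|\le\|\bar s\|/2$.*

*Write $\partial X:=s^{*\top}\nabla_yX$. Suppose that $\psi+\phi$ is also admissible and that*

$$
\|\nabla\partial\phi(\xi^*)-\tau(b,0)\|+\|\nabla_y\phi(\xi^*)\|\le c_0|\tau|\tag{4.1}
$$

*for some $\tau\in\mathbb R$ and some unit vector $b\in T_x$. Then $\Delta:=\zeta(\psi+\phi)-\zeta(\psi)$ satisfies*

$$
2c_1|\tau|\le|b^\top\Delta_x|\le\|\Delta\|\le C|\tau|.
$$

*Proof.* Choose $c_0\le1$ and $\omega\le1/2$ with $(c_0+4\omega)\|K^{-1}\|\le\pi_0/2$. Take a small closed ball about $\bar\zeta$, and then a small $\varepsilon_0$, so that $\zeta\mapsto\zeta-K^{-1}\Psi_\psi(\zeta)$ is an $\omega$-contraction of the ball for every admissible $\psi$. Let $\zeta(\psi)$ be its fixed point. The stated properties of this point are open conditions, so they hold if the ball and $\varepsilon_0$ are small enough.

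The residual

$$
P:=\Psi_{\psi+\phi}(\zeta^*)=\big(\nabla\partial\phi(\xi^*),0,0,0,\nabla_y\phi(\xi^*)\big)
$$

satisfies $\|\Delta+K^{-1}P\|\le\omega\|\Delta\|$. Hence $\|\Delta\|\le2\|K^{-1}\|\|P\|$, which gives continuity. Under (4.1), we get $\|\Delta\|\le4\|K^{-1}\||\tau|$, and (2.2) gives $|\hat b^\top\Delta|\ge\pi_0|\tau|/2$. Take $c_1=\pi_0/4$. ∎

### 4.2. Resisting one evaluation

We construct $\psi$ in *rounds*, starting from $\psi=0$. In each round the method names its next point $q$. We add to $\psi$ a function $\phi$ whose derivatives of order at most two vanish at all earlier evaluation points. We then answer at $q$ using the new $f+\psi$.

The increments will be summable in $C^4$, with all partial sums admissible. The limit problem therefore gives exactly the same answers. The symbols $\zeta^*$ and $\partial$ always refer to the current $\psi$.

For cases (a) and (b), rounds are grouped into *phases* of at most $d$ rounds. A phase has a small parameter $\eta\in(0,c]$, a centre $\xi^\circ$, and a radius $r\le\varepsilon/4$. The centre is the value of $\xi^*$ when the phase begins. Points evaluated before the phase are called *old*, and we require that none lies at distance less than $r$ from $\xi^\circ$.

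We use a symmetric convex set $\mathcal X$ of functions, a multiplier $\Theta$, and a number $\theta$.

- **Case (a).** The set $\mathcal X$ consists of the affine functions $X$ of $(x,\bar s^\top y)$ with $\|\nabla X\|\le1$ and $|X(\xi^\circ)|\le r$. Put $\Theta:=r\chi_{\xi^\circ,r}$ and $\theta:=r$.

- **Case (b).** The set $\mathcal X$ consists of the polynomials with $\|X\|_1\le1$. Here $\|X\|_1$ is the sum of the absolute values of the coefficients in the expansion about $\bar\xi$. This norm is submultiplicative, and members of $\mathcal X$ are $1$-Lipschitz on $B(\bar\xi,1/2)$. We require in addition a polynomial $R\in\mathcal X$, depending only on $x$, that vanishes at all old points and has $|R(\xi^\circ)|=r$. Put $\Theta:=\chi_{\bar\xi,\varepsilon}R^3$ and $\theta:=r^3$.

In both cases, $\Theta$ and its first two derivatives vanish at the old points. Each round will move $\zeta^*$ by at most $C\eta r^2$. For small $\eta$, the point $\xi^*$ therefore stays within $r/4$ of $\xi^\circ$. Consequently $\Theta$ depends only on $x$ near $\xi^*$, and $c\theta\le|\Theta(\xi^*)|\le C\theta$.

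Let $\mathcal Q$ be the set of points evaluated so far in the phase, and let $\mathcal X_{\mathcal Q}$ consist of the members of $\mathcal X$ that vanish on $\mathcal Q$. With suprema over $\mathcal X_{\mathcal Q}$, define

$$
\alpha:=\sup|X(\xi^*)|,\qquad\beta:=\sup|\partial X(\xi^*)|,\qquad\gamma:=\sup\{|X(\xi^*)|:\ \partial X(\xi^*)=0\}.
$$

Clearly $\gamma\le\alpha$. There is $W\in\mathcal X_{\mathcal Q}$ with

$$
|W(\xi^*)|\ge\alpha/8,\qquad|\partial W(\xi^*)|\ge\beta/8.\tag{4.2}
$$

Indeed, take one function attaining at least half of $\alpha$ and one attaining at least half of $\beta$. If neither satisfies (4.2), their average does.

In case (b), we also have

$$
\beta\ge c\alpha,\qquad\gamma\beta\ge c\alpha^2.\tag{4.3}
$$

To see this, let $\ell:=s^{*\top}(y-y^*)/\|s^*\|^2$, so that $\|\ell\|_1\le C$. The identity $\partial(\ell X)(\xi^*)=X(\xi^*)$ proves the first inequality. For the second, we may assume $\beta>0$. The polynomial $\big(W(\xi^*)/\partial W(\xi^*)-\ell\big)W$ then has norm at most $C$ and vanishes on $\mathcal Q$. At $\xi^*$, its $\partial$-derivative is zero and its absolute value is at least $\alpha^2/(64\beta)$.

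The next lemma says that one evaluation cannot destroy both the available value and the available slope. Primes denote quantities after the round.

**Lemma 4.3.** *Suppose that $|\mathcal Q|<d$ and $\beta,\gamma>0$. Whatever the next point $q$ is, the round can be played with $\|\phi\|_{C^4}\le C\eta$, moving $\zeta^*$ by at most $C\eta r^2$, so that*

$$
\gamma'\ge c\eta\theta\alpha\beta,\tag{4.4}
$$

$$
\alpha'\ge c\gamma\qquad\text{or}\qquad\beta'\ge c\gamma\beta/\alpha.\tag{4.5}
$$

*The bound (4.4) is realized by a function of $x$ alone. In case (b), $\phi$ is $\chi_{\bar\xi,\varepsilon}$ times a polynomial of norm at most $C\eta$.*

*Proof.* Since $|\mathcal Q|<d$, there is a unit vector $b\in T_x$ such that $V:=b^\top(x-x^q)$ vanishes on $\mathcal Q\cup\{q\}$. Take $W$ as in (4.2), and put

$$
\tau:=\eta\,(\Theta W\partial W)(\xi^*).
$$

Then $c\eta\theta\alpha\beta\le|\tau|\le C\eta r^2$.

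If $|V(\xi^*)|\ge c_1|\tau|$, take $\phi=0$. Otherwise take

$$
\phi:=\tfrac12\eta\,\Theta VW^2 .
$$

This function vanishes with its first two derivatives at the old points, because of $\Theta$. It does so on $\mathcal Q$ because $VW^2$ has three vanishing factors. In case (a), both $V$ and $W$ are $O(r)$ on the support of $\Theta$, so derivatives of $\phi$ of order $i\le4$ are $O(\eta r^{4-i})$. In case (b), $\|R^3VW^2\|_1\le C$. This proves the norm bounds.

At $\xi^*$, we have

$$
\nabla\partial\phi=\tau(b,0)+\eta V\,\nabla(\Theta W\partial W),\qquad\nabla_y\phi=\eta V\,\Theta W\nabla_yW .
$$

The terms containing $V$ are $O(\eta|\tau|)$, so (4.1) holds for small $\eta$. By Lemma 4.2, the solution moves by at most $C|\tau|$, and the value of $V$ at the solution changes by at least $2c_1|\tau|$. With either choice of $\phi$, the new solution therefore satisfies $|V(\xi^*)|\ge c_1|\tau|$.

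Some multiple $\tilde V$ of $V$ belongs to $\mathcal X$ and has $|\tilde V(\xi^*)|\ge c|\tau|$. In case (a), take $V$ itself if $|V(\xi^\circ)|\le r$. Otherwise take $rV/|V(\xi^\circ)|$, whose absolute value at $\xi^*$ is at least $3r/4$. In case (b), take $V/\|V\|_1$ and use $\|V\|_1\le C(1+|V(\xi^*)|)$. Since $\partial\tilde V=0$, we obtain $\gamma'\ge c|\tau|$, and hence (4.4).

For (4.5), first work at the solution before the move. Take $U\in\mathcal X_{\mathcal Q}$ with $\partial U(\xi^*)=0$ and $|U(\xi^*)|\ge\gamma/2$. Choose

$$
X=\mu_1U+\mu_2W,\qquad|\mu_1|+|\mu_2|=1,\qquad X(q)=0.
$$

Then $X\in\mathcal X_{\mathcal Q\cup\{q\}}$. If $|\mu_2|\le\gamma/(8\alpha)$, then $|X(\xi^*)|\ge\gamma/4$. Otherwise $|\partial X(\xi^*)|\ge\gamma\beta/(64\alpha)$.

It remains to account for the move. It changes $X(\xi^*)$ by at most $C|\tau|\le C\alpha'$, so the first possibility gives $\gamma\le C\alpha'$. In case (a), $\partial X$ is a fixed multiple of $s^{*\top}\bar s$ and changes only by a bounded factor. In case (b), $\partial X(\xi^*)$ changes by at most $C|\tau|\le C\alpha'\le C\beta'$, by (4.3). In both cases the second possibility gives $\gamma\beta/\alpha\le C\beta'$. ∎

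### 4.3. Resisting a sequence of evaluations

**Lemma 4.4.** *In cases (a) and (b), a phase can be ended after $j$ rounds, for some $1\le j\le d$, so that the next phase can begin with radius*

$$
r'=\eta^Cr^{\varrho^j}\le r/2 .
$$

*Proof.* Write $A\succeq B$ if $A\ge\eta^CB$. Subscripts count the rounds of the phase, and $\rho:=3^{1/3}$.

**Case (a).** We use the following numbers.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $t_j$ | 1 | 1.4 | 2 | 3 | 4 | 6 | 9 | 12 | 18 |
| $a_j$ | 1 | 1 | 1.6 | 2 | 2.6 | 3.6 | 4.2 | 4.8 | |
| $\sigma_j$ | 2 | 3 | 4 | 5.6 | 7.6 | 10.2 | 13.8 | 18 | |

With $\sigma_{-1}:=1$, they satisfy

$$
a_j=\sigma_{j-1}-t_{j-1},\qquad\sigma_j=\sigma_{j-1}+a_{j-1}\qquad(1\le j\le7),
$$

$$
\sigma_{j-2}\le t_j\le\rho^j\qquad(1\le j\le8),\qquad\sigma_7=t_8 .
$$

End the phase after the first round $j\ge1$ in which the first alternative of (4.5) holds, or $\alpha_j\ge r^{t_j}$, or $j=8$. We claim that then $\alpha_j\succeq r^{t_j}$.

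Put $B_j:=r\beta_j$ and $D_j:=\gamma_jB_j$. Initially $\alpha_0=\gamma_0=r$ and $\beta_0\ge c$. In every round, (4.4) gives

$$
\gamma_j\succeq\alpha_{j-1}B_{j-1}\ge D_{j-1}.\tag{4.6}
$$

If the phase continues after round $j\ge1$, the second alternative of (4.5) holds. Together with (4.6), it gives

$$
B_j\succeq D_{j-1}/\alpha_{j-1},\qquad D_j\succeq B_{j-1}D_{j-1}.
$$

Also $\alpha_{j-1}\le r^{t_{j-1}}$, because the phase did not end earlier. By induction, as long as the phase continues,

$$
B_j\succeq r^{a_j},\qquad D_j\succeq r^{\sigma_j}.
$$

In particular, $\beta_j$ and $\gamma_j$ stay positive, so Lemma 4.3 remains applicable.

If the phase ends by the first alternative, then $\alpha_j\succeq\gamma_{j-1}\succeq r^{\sigma_{j-2}}\ge r^{t_j}$. If it ends because $j=8$, then $\alpha_8\ge\gamma_8\succeq D_7\succeq r^{t_8}$. The remaining stopping rule gives the claim directly.

Members of $\mathcal X$ are $1$-Lipschitz, so every point of $\mathcal Q$ is now at distance at least $\alpha_j\succeq r^{\rho^j}$ from $\xi^*$. Old points are at distance at least $3r/4$. This proves case (a).

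**Case (b).** We play exactly $d$ rounds. Put $\kappa:=c\eta\theta$ with $c$ sufficiently small, and define $\delta_0:=\kappa$ and $\delta_{j+1}:=\kappa\delta_j^\rho$. We claim that

$$
\gamma_j\ge\delta_j,\qquad\alpha_j\beta_j\ge\delta_j^{\rho},\qquad\gamma_j\beta_j^2\ge\delta_j^{\rho^2}.\tag{4.7}
$$

This holds initially, since $\alpha_0=\gamma_0=1$ and $\beta_0\ge c$. In each round, (4.4) gives $\gamma'\ge\kappa\alpha\beta$, which propagates the first inequality.

Under the first alternative of (4.5), the inequalities (4.3) give

$$
\alpha'\beta'\ge\kappa\gamma^2,\qquad\gamma'\beta'^2\ge\kappa\gamma^3 .
$$

Under the second, (4.4) and the bound $\alpha\le C\sqrt{\gamma\beta}$ from (4.3) give

$$
\alpha'\beta'\ge\gamma'\beta'\ge\kappa\gamma\beta^2,\qquad\gamma'\beta'^2\ge c\eta\theta\,\frac{\gamma^2\beta^3}{\alpha}\ge\kappa\,\gamma^{1/4}(\gamma\beta^2)^{5/4}.
$$

Since $2<\rho^2$ and $\frac14+\frac54\rho^2<3=\rho^3$, both alternatives preserve (4.7).

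The function $\tilde V$ of the last round satisfies $|\tilde V(\xi^*)|\ge\delta_d=\kappa^N$, where $N=1+\rho+\dots+\rho^d$. The product $R\tilde V$ belongs to $\mathcal X$, depends only on $x$, and vanishes at all points evaluated so far. Since $3\rho/(\rho-1)<10$ and $3/(\rho-1)>1$, we have $1+3N\le10\rho^d=\varrho^d$. Thus

$$
|(R\tilde V)(\xi^*)|\succeq r^{1+3N}\ge r^{\varrho^d}.
$$

A suitable multiple of $R\tilde V$ serves as the next $R$. Its Lipschitz bound gives the required distance from all evaluated points. ∎

### 4.4. Proof of Theorem 4.1

**Cases (a) and (b).** Begin with radius $r_0=\varepsilon/4$, and in case (b) with the constant polynomial $R=r_0$. In phase $i=0,1,\dots$, use $\eta_i=2^{-i}\eta_0$.

For small $\eta_0$, the norms of all increments sum to at most $\varepsilon_0$. Hence they converge to an admissible $\psi$, and the current solutions converge to $\zeta(\psi)$. In case (b), $\psi$ is $\chi_{\bar\xi,\varepsilon}$ times a power series with summable coefficients. It is therefore $C^\infty$, and analytic in the interior of $B(\bar\xi,\varepsilon/2)$.

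From the beginning of phase $i$ onwards, the solution moves by at most $r_i/4+r_i/8+\dots=r_i/2$. If $k_i$ evaluations precede that phase, the errors relative to the final solution satisfy $e_{k_i}\ge r_i/2$ for $i\ge1$.

Put $L_i:=\log(1/r_i)$. Lemma 4.4 and $k_i\ge i$ give

$$
\frac{L_{i+1}}{\varrho^{k_{i+1}}}\le\frac{L_i}{\varrho^{k_i}}+\frac{C(i+1)}{\varrho^{\,i}} .
$$

Thus $L_i\le C\varrho^{k_i}$. Since phases have bounded length and $e_k$ is nonincreasing, the asserted bound holds for every $k$.

**Case (c).** Fix a unit vector $b\in T_x$. We maintain numbers $0<r\le r_-$ and a point $p$ with two properties:

- every evaluated point other than $p$ is at distance at least $r_-$ from $\xi^*$;
- $|b^\top(x^*-x^p)|\ge r$.

Initially, take $r=r_-$ small and $p=\bar\xi+r(b,0)$. If $\|p-\xi^*\|>r_-$ at the beginning of a round, replace $p$ by $\xi^*+r(b,0)$. This preserves both properties.

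Put $V:=b^\top(x-x^p)$ and consider

$$
\phi:=\eta\,r_-\,\frac{r}{V(\xi^*)}\;\chi_{\xi^*,r_-}\,V^2\;\bar s^\top(y-y^p).
$$

This function vanishes with its first two derivatives at all evaluated points, and $\|\phi\|_{C^4}\le C\eta$. With $\tau:=2\eta r_-r\,s^{*\top}\bar s$, we have

$$
\nabla\partial\phi(\xi^*)=\tau(b,0),\qquad\|\nabla_y\phi(\xi^*)\|\le Cr_-|\tau| .
$$

Lemma 4.2 applies because $r_-$ is small. By either adding $\phi$ or leaving $\psi$ unchanged, we obtain $|b^\top(x^*-x^q)|\ge c_1|\tau|$ for the next point $q$. The solution moves by at most $r/4$. We may therefore continue with

$$
p:=q,\qquad(r_-,r):=(r/2,\ c\eta r_-r).
$$

Use $\eta=2^{-k}\eta_0$ in round $k$, and let $r_k$ be the value of $r$ after it. The increments are summable as before. All later moves total at most $r_k/2$, so $e_k\ge r_k/2$. Finally, $L_k:=\log(1/r_k)$ satisfies

$$
L_{k+1}\le L_k+L_{k-1}+C(k+1),
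$$

which gives $L_k\le C\varrho^k$.

**Countably many methods.** The constructions do not use the fact that all points come from the same method. We may switch methods between phases, or between rounds in case (c), and protect the points evaluated by all of them.

List the methods so that each occurs infinitely often. In stage $l$, resume the $l$-th method of the list, and let $k$ count its own evaluations. The recurrences above give $\log(2/r)\le C_l\varrho^k$ throughout the stage, for some finite $C_l$. Continue until $k\ge l$ and $\log(2/r)\le(\varrho+1/l)^k$, and then pass to the next stage.

For the final problem, this method has $e_k\ge r/2$ at that value of $k$. Since each method is resumed infinitely often, its order is at most $\varrho$. ∎

The proof of Theorem 3.2 is uniform over sufficiently small $C^4$ perturbations of $f$. Starting Algorithm 3.1 at $\bar\zeta$ and applying Theorem 4.1(a) gives the exact count.

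**Corollary 4.5.** *Let $\bar s\ne0$ and $d\ge8$, and let $\varepsilon_0$ be sufficiently small. The least number of evaluations with which a second-order method can guarantee $e_k\le\delta$ for all admissible perturbations is*

$$
3\log_3\log(1/\delta)+O(1)\qquad\text{as }\delta\downarrow0 .
$$

**Example 4.6.** Let $m=1$, let there be no constraints, and take

$$
F(x,y)=\|x\|^2+(y-1)^2,\qquad f(x,y)=\|x\|^2+y^2 .
$$

The solution $\bar\xi=0$ is nondegenerate, with $\bar s=1$ and $d=n$. Here $\Upsilon^\lambda=(2x,\,2y-2,\,2y)$ has no zero, and the Gauss-Newton method stops at the infeasible point $(0,1/2)$.

For small $\varepsilon$, the perturbed lower-level objective remains strongly convex in $(x,y)$. Its minimizer $y(x)$ is small in $C^2$, so $F(x,y(x))$ is strongly convex and $\xi^*$ is the unique global solution. The lower bounds therefore hold even for unconstrained problems with strongly convex objectives and a single lower-level variable.

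## 5. Final comments

For nondegenerate problems with $d\ge1$, solvability of the overdetermined system of [8] marks the limit of quadratic convergence with second derivatives. When the system is solvable, one evaluation per step gives order at least $2$. When it is not, every method has order at most $(1+\sqrt5)/2$ on some arbitrarily close problem. For $d\ge8$, the best possible order is exactly $3^{1/3}$.

Three points remain open. For $1\le d\le7$, we have only placed the optimal order between $3^{1/3}$ and $(1+\sqrt5)/2$. For analytic data, our bounds meet only as $d\to\infty$. Finally, we have not treated randomized methods, or cost models that charge less for a gradient than for a Hessian.

## References

[1] Y. Arjevani, O. Shamir, and R. Shiff. *Oracle complexity of second-order methods for smooth convex optimization*, Mathematical Programming 178 (2019).

[2] J. Bi, J. Li, M. Hong, and S. Zhang. *On second-order methods for bilevel optimization*, arXiv:2606.20534 (2026).

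[3] R.P. Brent. *Some efficient algorithms for solving systems of nonlinear equations*, SIAM Journal on Numerical Analysis 10 (1973).

[4] R. Brent, S. Winograd, and P. Wolfe. *Optimal iterative processes for root-finding*, Numerische Mathematik 20 (1973).

[5] L. Chen, K. Ji, and J. Zhang. *On the condition number dependency in bilevel optimization*, arXiv:2511.22331 (2025).

[6] R. Dyro, E. Schmerling, N. Aréchiga, and M. Pavone. *Second-order sensitivity analysis for bilevel optimization*, arXiv:2205.02329 (2022).

[7] A. Fischer, A.B. Zemkoho, and S. Zhou. *Semismooth Newton-type method for bilevel optimization: global convergence and extensive numerical experiments*, arXiv:1912.07079 (2019).

[8] J. Fliege, A. Tin, and A. Zemkoho. *Gauss-Newton-type methods for bilevel optimization*, arXiv:2003.03128 (2020).

[9] R. Henrion and T. Surowiec. *On calmness conditions in convex bilevel programming*, Applicable Analysis 90 (2011).

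[10] K. Ji and Y. Liang. *Lower bounds and accelerated algorithms for bilevel optimization*, arXiv:2102.03926 (2021).

[11] L.O. Jolaoso, P. Mehlitz, and A.B. Zemkoho. *A fresh look at nonsmooth Levenberg-Marquardt methods with applications to bilevel optimization*, arXiv:2305.19870 (2023).

[12] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] V.E. Shamanskii. *A modification of Newton's method*, Ukrainian Mathematical Journal 19 (1967).

[14] A. Tin and A.B. Zemkoho. *Levenberg-Marquardt method and partial exact penalty parameter selection in bilevel optimization*, arXiv:2101.09521 (2021).

[15] J.F. Traub. *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.

[16] H. Woźniakowski. *Generalized information and maximal order of iteration for operator equations*, SIAM Journal on Numerical Analysis 12 (1975).

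[17] S. Yang, C. Liu, L. Chen, and J.C.S. Lui. *Second-order bilevel optimization with accelerated convergence rates*, arXiv:2605.06431 (2026).

[18] J.J. Ye and D.L. Zhu. *Optimality conditions for bilevel programming problems*, Optimization 33 (1995).

[19] A. Zemkoho and S. Zhou. *Theoretical and numerical comparison of the Karush-Kuhn-Tucker and value function reformulations in bilevel optimization*, arXiv:2004.10830 (2020).
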